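# THE TOTAL VARIATION ERROR OF KERNEL ESTIMATES OF SINGULAR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

> The empirical measure of a sample from a law $\mu$ on $\mathbb R^d$ is convolved with a probability measure $K$, which may be singular, need not shrink, and may be selected with knowledge of both $\mu$ and the sample. The smallest total variation error obtainable in this way converges with probability one to a constant. For singular continuous laws on the line this constant is at least $1/e$, and for one such law a single fixed kernel attains $1/e$. The sharp lower bound is found for all masses of the Lebesgue decomposition of $\mu$. It also bounds, for every sample size, the expected error of nonrandom signed kernels of total mass one. When $d\ge2$ the lower bounds assume that $\mu$ has no absolutely continuous component on an affine subspace of dimension between $1$ and $d-1$.

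*AMS subject classifications.* 62G05, 60F15, 43A05.
*Key words and phrases.* Kernel estimates, total variation, singular measures, quasi-invariance.

Suppose that $X_1,X_2,\dots$ are drawn independently from a probability measure $\mu$ on $\mathbb R^d$, and write $\nu_n$ for the empirical measure of the first $n$ of them. By a *kernel* we shall mean any probability measure $K$ on $\mathbb R^d$. The corresponding estimate of $\mu$ is $\nu_n*K$, and its error is

$$\Delta_n(K)=\sup_B|\nu_n*K(B)-\mu(B)|,\tag{1}$$

where $B$ runs through the Borel sets.

The usual estimate is obtained when $K$ has a density $h^{-d}k(x/h)$. Devroye and Wagner (1979) proved that its error tends to zero in probability for every absolutely continuous $\mu$ if $h\to0$, $nh^d\to\infty$ and $k$ is bounded with an integrable radial majorant. Devroye (1983) removed the conditions on $k$ and obtained an exponential bound. The first of these papers also observes that no other $\mu$ can be estimated in this way. The reason is simply that the estimate has a density, and therefore misses the whole singular part of $\mu$.

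How much of a singular law can be recovered if the kernel is allowed to be singular too? To give the method every advantage we consider

$$D_n=\inf_K\Delta_n(K),\tag{2}$$

so that the kernel may depend on $\mu$ and on the sample, and is under no obligation to concentrate at the origin. One might expect that a kernel tailored to $\mu$ recovers everything, or else that it recovers nothing. We show that neither is true in general. On the line, the largest fraction of a singular continuous law that can be recovered in the limit is exactly $1-1/e$.

Devroye and Györfi (1990) showed that every sequence of estimates fails in total variation for some $\mu$, which is chosen after the estimates. That obstacle is absent here, since $\mu$ is fixed first. Indeed, Barron, Györfi and van der Meulen (1992) give consistent estimates whenever a $\sigma$-finite measure dominating the nonatomic part of $\mu$ is known. Our bounds thus express a limitation of convolution itself. Kernels optimized for a known density go back to Watson and Leadbetter (1963), who used the $L_2$ error. Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020) allow singular $\mu$ with a fixed kernel, but compare $\nu_n*K$ with $\mu*K$ rather than with $\mu$.

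Several ideas in the proof come from harmonic analysis. We use the converse to Haar's theorem due to Weil and Mackey (see Mackey (1957)). Its role in the study of measures that are not singular to their translates, and digit constructions of such measures, are well known; see Host, Méla and Parreau (1991). A statement close to (12) below, for the circle, is central to Host (1991). The transitivity in (11) is an analogue of Ruzsa's triangle inequality (see Ruzsa (2009)).

Let $p$ be the total mass of the atoms of $\mu$, and let $q\ge p$ be the mass of its singular part, atoms included. The following condition is empty when $d=1$:

(3)  for $0<k<d$, the restriction of $\mu$ to each $k$-dimensional affine subspace is singular with respect to Lebesgue measure on that subspace.

For $q>0$ put

$$\theta=\max(p,\,qe^{-q}),\qquad b(p,q)=\theta\,\bigl(1-q+\log(q/\theta)\bigr).\tag{4}$$

In particular $b(0,q)=qe^{-q}$, $b(0,1)=1/e$ and $b(p,p)=p(1-p)$.

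**THEOREM.** *(i) Let $\mu$ be any probability measure on $\mathbb R^d$. For each fixed kernel $K$, $\Delta_n(K)$ converges with probability one to a constant $\Delta(K)$. Moreover,*

$$D_n\to D(\mu):=\inf_K\Delta(K)\quad\text{with probability one.}$$

*(ii) If $\mu$ satisfies (3) and $q>0$, then $D(\mu)\ge b(p,q)$. Also $E\Delta_n(K)\ge b(p,q)$ for every $n$ and every nonrandom finite signed measure $K$ with $K(\mathbb R^d)=1$.*

*(iii) For every $d$, and all $0\le p\le q\le1$ with $q>0$, there are a $\mu$ with these masses, satisfying (3), and a kernel $K$ such that $\Delta(K)=D(\mu)=b(p,q)$.*

*(iv) Suppose that $\mu$ is singular and nonatomic, satisfies (3), and is the law of an almost surely convergent series of independent discrete random vectors. Then, with probability one, $D_n=1-1/n$ for all $n$.*

**REMARK.** By (i), seeing the sample is asymptotically of no help in choosing the kernel. Absolutely continuous kernels always have error at least $q$, so (iii) is a real gain over them, and it is achieved with a kernel that does not change with $n$. Part (iv) covers the Cantor distribution and all singular Bernoulli convolutions. Condition (3) cannot be dropped from (ii), since the uniform law on a segment in the plane has $p=0$, $q=1$ and $D(\mu)=0$.

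**PROOF.** All measures are finite Borel measures, positive unless otherwise stated. We write $\|\beta\|$ for the total variation norm, $\beta|_A$ for the restriction to $A$, and $\beta^x$ for the translate, $\beta^x(B)=\beta(B-x)$. The absolutely continuous part of $\beta$ with respect to $\mu$ is denoted by $[\beta]$. For probability measures, $\sup_B|\alpha(B)-\beta(B)|=1-\|\alpha\wedge\beta\|$.

When two measures depend measurably on a parameter, the sets and densities in the Lebesgue decomposition of one with respect to the other can be chosen jointly Borel, by taking limits of ratios over dyadic cubes. Such choices are made throughout.

*We begin with (i).* Define

$$TK=\int[K^x]\,\mu(dx),$$

which is additive and positively homogeneous in $K$. If $k(x,\cdot)$ is the $\mu$-density of $[K^x]$, then

$$1-\Delta_n(K)=\int\min\Bigl(1,\frac1n\sum_{i=1}^nk(X_i,y)\Bigr)\mu(dy).$$

The strong law, Fubini's theorem and bounded convergence give

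$$\Delta_n(K)\to\Delta(K)=1-\|TK\wedge\mu\|\quad\text{with probability one.}\tag{5}$$

Using countably many kernels, we obtain $\limsup D_n\le D(\mu)$.

For the opposite inequality, note that

$$\|TK\wedge\mu\|=\min_{0\le\varphi\le1}\Bigl\{\int(1-\varphi)\,d\mu+\int\varphi\,dTK\Bigr\}.$$

The functions $\varphi$ form a weak\* compact convex subset of $L_\infty(\mu)$. The expression in braces is affine in $K$, and is affine and weak\* continuous in $\varphi$. Under these conditions $\sup_K\min_\varphi=\min_\varphi\sup_K$ (Fan (1953)). Hence there is a Borel function $\varphi:\mathbb R^d\to[0,1]$ with

$$1-D(\mu)=\int(1-\varphi)\,d\mu+c,\qquad c=\sup_K\int\varphi\,dTK.\tag{6}$$

Let $I(t,\cdot)$ be an indicator function such that $I(t,\cdot)\mu$ is the absolutely continuous part of $\mu$ with respect to $\mu^{-t}$. Set $\psi(t,y)=I(t,y)\varphi(y+t)$. For $u\in\mathbb R^d$ and $\mu(B)>0$, the kernel $K=(\mu|_B)^{-u}/\mu(B)$ satisfies

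$$\int\varphi\,dTK=\frac1{\mu(B)}\int_B\int\psi(x-u,y)\,\mu(dx)\,\mu(dy).$$

Since $B$ is arbitrary, we have for every $u$

$$\int\psi(x-u,y)\,\mu(dx)\le c\quad\text{for $\mu$-almost every }y.\tag{7}$$

Fix $\varepsilon>0$ and let

$$B_n=\Bigl\{y:\max_{i\le n}\sum_{j\le n,\ j\ne i}\psi(X_j-X_i,y)>n(c+\varepsilon)\Bigr\}.$$

Given $X_i$ and $y$, the terms of the $i$th sum are independent and lie in $[0,1]$. By (7) and the inequality of Hoeffding (1963), $E\mu(B_n)\le ne^{-2n\varepsilon^2}$. Thus $\mu(B_n)\to0$ with probability one.

Now fix the sample and take any kernel $K$. Let $\rho$ be the restriction of $(\nu_n*K)\wedge\mu$ to the complement of $B_n$. Write $\rho=r\cdot(\nu_n*K)$, where $0\le r\le1$ and $r=0$ on $B_n$, and put $C_i=\{z:r(z+X_i)>0\}$.

Since $\rho\le\mu$, we have $(K|_{C_i})^{X_i}\ll\mu$ for every $i$. The measure $(K|_{C_i\cap C_j})^{X_i}$ is therefore absolutely continuous with respect to both $\mu$ and $\mu^{X_i-X_j}$. It follows that $I(X_j-X_i,z+X_i)=1$ for $K$-almost every $z\in C_i\cap C_j$. Consequently, for $K$-almost every $z\in C_i$,

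$$\sum_{j=1}^nr(z+X_j)\varphi(z+X_j)\le1+\sum_{j\ne i}\psi(X_j-X_i,z+X_i)\le1+n(c+\varepsilon),$$

the last step because $z+X_i\notin B_n$. The left side vanishes outside $\bigcup_iC_i$. Integration with respect to $K$ gives $\int\varphi\,d\rho\le c+\varepsilon+1/n$. By (6),

$$1-\Delta_n(K)\le\mu(B_n)+\int(1-\varphi)\,d\mu+\int\varphi\,d\rho\le1-D(\mu)+\mu(B_n)+\varepsilon+\frac1n .$$

The right side does not involve $K$, and (i) follows.

*For (ii)* we introduce an order on the points of $\mathbb R^d$, defined up to null sets. Informally, $y$ lies above $x$ if adding $x$ to $y$ does not lead out of a fixed measure class.

For $S\subset\mathbb R^d\times\mathbb R^d$ write $S(x)=\{z:(x,z)\in S\}$. Given a measure $\beta$, call a Borel set $S$ *$\beta$-admissible* if there is a measure $\lambda$ such that

$$(\beta|_{S(x)})^x\ll\lambda\quad\text{for $\mu$-almost every }x.$$

A countable union of admissible sets is admissible. Hence there is an admissible set $R_\beta$ of largest $(\mu\times\beta)$-measure, and it contains every other admissible set up to a null set. Put

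$$F_\beta(z)=\mu\{x:(x,z)\in R_\beta\}.$$

For any $\lambda$, the sets carrying the absolutely continuous part of $\beta$ with respect to $\lambda^{-x}$ are the sections of an admissible set. By maximality, for every measure $\lambda$,

$$(\beta|_{R_\beta(x)^c})^x\perp\lambda\quad\text{for $\mu$-almost every }x.\tag{8}$$

If $\alpha\ll\beta$, then $R_\beta$ is $\alpha$-admissible, while $R_\alpha\cap(\mathbb R^d\times\{d\alpha/d\beta>0\})$ is $\beta$-admissible. So $F_\alpha=F_\beta$ almost everywhere with respect to $\alpha$. Also, $S$ is $\alpha$-admissible exactly when $S+(0,t)$ is $\alpha^t$-admissible. Together these facts show that

$$\alpha\ll\beta\ \text{ and }\ \alpha^t\ll\lambda\quad\text{imply}\quad F_\lambda(z+t)=F_\beta(z)\ \text{ for $\alpha$-almost every }z.\tag{9}$$

Write $R=R_\mu$ and $F=F_\mu$, and let $x\prec y$ mean that $(x,y)\in R$. With $W(y)=\{x:x\prec y\}$ we have $F(y)=\mu(W(y))$. Unless another measure is named, "almost every" now refers to $\mu$ and its powers.

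Put $\alpha_x=\mu|_{R(x)}$, and choose $\lambda$ with $\alpha_x^x\ll\lambda$ for all $x$ in a set $G$ of full measure. We claim that there is a measure $\lambda'$ with

$$\alpha_x^{-x}\ll\lambda'\quad\text{for all }x\in G.\tag{10}$$

The pairs $(\alpha_x,\alpha_x^x)$, $x\in G$, lie in the separable space $L_1(\mu)\times L_1(\lambda)$. Choose $x_m\in G$ whose pairs are dense among them. Translation invariance of the norm gives

$$\|\alpha_x^{-x}-\alpha_u^{-u}\|=\|\alpha_x^u-\alpha_u^x\|\le2\|\alpha_x-\alpha_u\|+\|\alpha_x^x-\alpha_u^u\|.$$

Every $\alpha_x^{-x}$ is thus a norm limit of measures $\alpha_{x_m}^{-x_m}$, and $\lambda'=\sum_m2^{-m}\alpha_{x_m}^{-x_m}$ satisfies (10).

Next we show that the relation is transitive:

$$x\prec y\ \text{ and }\ y\prec w\quad\text{imply}\quad x\prec w,\qquad\text{for almost every }(x,y,w).\tag{11}$$

Let $S$ be the set of pairs $(x,w)$ with $\mu\{y:x\prec y\prec w\}>0$. It suffices to show that $S$ is $\mu$-admissible. Fix $x\in G$ and a Borel set $N$ with $\lambda*\lambda'(N)=0$. Then $\lambda'(N-u)=0$ for $\lambda$-almost every $u$. Since $\alpha_x^x\ll\lambda$, we have $\lambda'(N-x-y)=0$ for almost every $y\in R(x)$. If such a $y$ belongs to $G$, then (10) gives

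$$\mu\{w:y\prec w,\ w+x\in N\}=\alpha_y^{-y}(N-x-y)=0.$$

By Fubini's theorem, $\mu\{w\in S(x):w+x\in N\}=0$. Thus $(\mu|_{S(x)})^x\ll\lambda*\lambda'$, which proves (11).

Partition $\mathbb R^d$ into Borel sets $\Omega_0,\Omega_1,\Omega_2$ carrying the discrete, singular continuous and absolutely continuous parts of $\mu$, with $\Omega_0$ the set of atoms. Condition (3) enters only in the following statement about Borel sets $A$:

$$\text{if }x\prec y\text{ for almost every }(x,y)\in A\times A,\text{ then }\mu(A\cap\Omega_1)=0.\tag{12}$$

To prove it, suppose that $\alpha=\mu|_A$ is not zero. There is a $\sigma$-compact set $A_0$ carrying $\alpha$ such that $\alpha^x\ll\lambda$ for all $x\in A_0$. Then $A_0$ is separable for the translation invariant pseudometric $\|\alpha^s-\alpha^t\|$, and so is the group $H$ that it generates.

Take a sequence $(t_m)$ dense in $H$ for this pseudometric, and put $\pi=\sum_m2^{-m}\alpha^{t_m}$. This measure is carried by $H$, and $\alpha^t\ll\pi$ for every $t\in H$. Hence $\pi^t\ll\pi$ for every $t\in H$. Since $H$ is $\sigma$-compact in $\mathbb R^d$, it is a standard Borel group.

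Theorem 7.1 of Mackey (1957) states that a standard Borel group with a nonzero finite quasi-invariant measure has a second countable, locally compact group topology with the same Borel sets, and that the measure is equivalent to Haar measure. Give $H$ this topology. The inclusion of $H$ in $\mathbb R^d$ is a Borel homomorphism, hence continuous. Like every locally compact abelian group, $H$ has an open subgroup isomorphic to $\mathbb R^k\times C$ with $C$ compact. (For these two facts see Hewitt and Ross (1963), 22.18 and 24.30.)

The group $\mathbb R^d$ has no nontrivial compact subgroup, so $C$ is trivial. A continuous additive map on $\mathbb R^k$ is linear, so the open subgroup is a $k$-dimensional linear subspace $V$. It has countably many cosets in $H$, and Haar measure is Lebesgue measure on each. Since $\alpha\ll\pi$, condition (3) leaves only $k=0$ and $k=d$. Thus $\alpha$ is discrete or absolutely continuous, and (12) follows.

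We can now bound the distribution of $F$. If $y$ is an atom of $\mu$, then $x+y$ is an atom of $\lambda$ for almost every $x\in W(y)$. Hence $F\le p$ on $\Omega_0$. A normal law dominates all translates of $\mu|_{\Omega_2}$, so $F=1$ almost everywhere on $\Omega_2$. Applying (12) to $A=\{F=1\}$ shows that $F<1$ almost everywhere on $\Omega_1$.

By (11), for almost every $y$ and almost every $x\in W(y)$, we have $W(x)\subset W(y)$ up to a null set, and so $F(x)\le F(y)$. In particular, $\mu(W(y)\cap\Omega_2)=0$ for almost every $y\in\Omega_1$.

Consider also $A_y=\{x\in W(y):F(x)\ge F(y)\}$. For almost every $y$ and almost every $x\in A_y$, the sets $W(x)$ and $W(y)$ agree up to a null set, so $W(x)$ contains almost all of $A_y$. Thus (12) applies to $A_y$ and gives $\mu(A_y\cap\Omega_1)=0$. We conclude that

$$F(y)\le p+\mu(\Omega_1\cap\{F<F(y)\})\quad\text{for almost every }y\in\Omega_1.\tag{13}$$

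Let $t\ge p$, and suppose that $\Omega_1\cap\{F>t\}$ has positive measure. For each $\varepsilon>0$, the points $y$ of this set with $\mu(\Omega_1\cap\{t<F<F(y)\})\le\varepsilon$ also have positive measure. Applying (13) to one of them and letting $\varepsilon\to0$ yields $\mu(\Omega_1\cap\{F\le t\})\ge t-p$. Since $\mu(\Omega_1)=q-p$, we have in all cases

$$\mu\bigl((\Omega_0\cup\Omega_1)\cap\{F>t\}\bigr)\le\max(q-t,0),\qquad t\ge p.$$

Put $\phi(u)=\min(1,\theta/u)$, with $\phi(0)=1$. Since $p\le\theta\le q$,

$$\int(1-\phi(F))\,d\mu=\int_\theta^1\frac{\theta}{t^2}\,\mu\{F>t\}\,dt\le(1-q)(1-\theta)+\int_\theta^q\frac{\theta(q-t)}{t^2}\,dt.$$

The last integral equals $q-\theta-\theta\log(q/\theta)$, and therefore

$$\int\phi(F)\,d\mu-\theta\ge b(p,q).\tag{14}$$

Now let $K$ be a nonrandom signed measure of total mass one, and let $\beta=|K|$. Write $K^x=K'_x+K''_x$, where $K'_x=(K|_{R_\beta(x)})^x$. Choose a new $\lambda$ with $\mu\ll\lambda$ and $K'_x\ll\lambda$ for almost every $x$. By (8) and independence, with probability one the measures $K''_{X_1},\dots,K''_{X_n}$ are mutually singular and singular to $\lambda$.

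The function $g(u)=2\phi(u)-1$ satisfies $|g|\le1$. Hence, with probability one,

$$2\Delta_n(K)=\|\nu_n*K-\mu\|\ge\int g(F_\lambda)\,d\mu-\frac1n\sum_{i=1}^n\int g(F_\lambda)\,dK'_{X_i}+\frac1n\sum_{i=1}^n\|K''_{X_i}\|.$$

By (9), $F_\lambda=F$ almost everywhere. Also by (9), for almost every $x$ we have $F_\lambda(z+x)=F_\beta(z)$ for $\beta$-almost every $z\in R_\beta(x)$. Taking expectations gives

$$2E\Delta_n(K)\ge\int g(F)\,d\mu-\int F_\beta\,g(F_\beta)\,dK+\int(1-F_\beta)\,d\beta.$$

Checking the cases $u\le\theta$ and $u\ge\theta$ shows that

$$|ug(u)-(2\theta-1)|\le1-u,\qquad0\le u\le1.$$

As $K$ has total mass one, it follows that

$$2E\Delta_n(K)\ge\int g(F)\,d\mu-(2\theta-1)=2\Bigl(\int\phi(F)\,d\mu-\theta\Bigr)\ge2b(p,q),$$

by (14). When $K$ is a kernel, (5) and bounded convergence give $\Delta(K)\ge b(p,q)$. This completes the proof of (ii).

*For (iii)* we need a continuum of singular laws, each lying above the preceding ones. For $1/2\le t\le1$ put $M_k(t)=\lceil2^{kt}\rceil$. Let $\kappa_t$ be the law of

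$$\sum_{k\ge1}2^{-k^2}\xi_k,$$

where the $\xi_k$ are independent and $\xi_k$ is uniform on $\{0,\dots,M_k(t)-1\}^d$.

Since $\sum_{j>k}2^{j-j^2}<2^{-k^2}$, the sum determines its digits. Its coordinates are therefore independent and nonatomic, and $\kappa_t$ vanishes on hyperplanes. All sums of $m$ vectors of this form, whatever their parameters, lie in one compact set. For each $k$ that set is covered by $(m^k2^{k(k+1)/2})^d$ cubes of side $m2^{-k^2}$, so it has Lebesgue measure zero.

Suppose that $u<t$ and $x=\sum_k2^{-k^2}a_k$, where the coordinates of $a_k$ are integers between $0$ and $mM_k(u)$. The laws of $\xi_k$ and $\xi_k+a_k$ differ in norm by at most $2dmM_k(u)/M_k(t)$, which is summable in $k$. Taking the partial sums of $x$, we see that

$$\kappa_t^x\text{ is a norm limit of translates of }\kappa_t\text{ by rational vectors.}\tag{15}$$

Let $Q=2\int_{1/2}^1\kappa_t\,dt$, let $\gamma$ be the standard normal law, and let $\delta_0$ be the unit mass at the origin. Put $\ell=\log(q/\theta)$, so that $0\le\ell\le q$, and define

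$$\sigma_0=p\delta_0+(\theta-p)\kappa_{1/2},\qquad\sigma=\sum_{m\ge0}\frac{\ell^m}{m!}\,\sigma_0*Q^{*m},$$

$$\mu=\sum_{j\ge0}(1-q)^j\,\sigma*\gamma^{*j},\qquad K=\ell Q+(1-q)\gamma+(q-\ell)\delta_0.$$

The measure $\sigma$ is singular, has mass $\theta e^\ell=q$, and has discrete part $p\delta_0$. Thus $\mu$ is a probability measure with the prescribed masses, and $\mu=\sigma+(1-q)\mu*\gamma$. Its nonatomic part vanishes on hyperplanes, so (3) holds.

We have $T\delta_0=p\delta_0$. If $q<1$, then $\mu$ dominates Lebesgue measure, and $T\gamma=\mu*\gamma$. The main point is that

$$\ell\,TQ\ge\sigma-\sigma_0.\tag{16}$$

This is trivial for $\ell=0$, so suppose that $\ell>0$. Let $(\tau_i,Z_i)$, $i\ge1$, be independent pairs, with $\tau_i$ uniform on $(1/2,1)$ and $Z_i$ of conditional law $\kappa_{\tau_i}$. Let $Z_0$ be independent of them, with law $\sigma_0/\theta$. For $m\ge0$ put

$$Y_m=Z_0+\dots+Z_m,\qquad U_m=\max(1/2,\tau_1,\dots,\tau_m),\qquad\eta_m=2\int_{U_m}^1\kappa_t^{Y_m}\,dt\le Q^{Y_m}.$$

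Enumerate the rational vectors as $r_k$, and let $\Lambda=\sum_k2^{-k}Q^{r_k}$. If $\Lambda(N)=0$, then for Lebesgue almost every $t$, all rational translates of $\kappa_t$ vanish on $N$. Hence (15) gives $\eta_m\ll\Lambda$.

It follows that $\eta_m\ll E\eta_m$ with probability one. Indeed, the set on which $dE\eta_m/d\Lambda$ vanishes has $\eta_m$-measure zero with probability one. By exchangeability of the pairs $(\tau_i,Z_i)$,

$$E\eta_m(B)=P\{Y_{m+1}\in B,\ \tau_{m+1}>U_m\}=\frac{P\{Y_{m+1}\in B\}}{m+1}.$$

In particular $E\eta_m\ll\mu$, and so $[Q^{Y_m}]\ge\eta_m$ with probability one. Since $\mu\ge\sigma$, and $Y_m$ has law $\sigma_0*Q^{*m}/\theta$,

$$\ell\,TQ\ge\sum_{m\ge0}\frac{\theta\ell^{m+1}}{m!}\,E\eta_m=\sum_{m\ge0}\frac{\ell^{m+1}}{(m+1)!}\,\sigma_0*Q^{*(m+1)},$$

which is (16).

Adding the three contributions, we get

$$TK\ge\mu-\sigma_0+(q-\ell)p\,\delta_0.$$

The right side is a positive measure not exceeding $\mu$. By (5), $\Delta(K)\le\theta-(q-\ell)p$. Either $\ell=q$ or $\theta=p$, so this bound equals $\theta(1-q+\ell)=b(p,q)$. Together with (ii), this proves (iii).

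*Finally, we prove (iv).* Let $\Gamma=\{t_m\}$ be the countable group generated by the possible values of the terms of the series. By Kolmogorov's zero–one law, every $\Gamma$-invariant Borel set has $\mu$-measure zero or one, as in Jessen and Wintner (1935).

The measure $\lambda=\sum_m2^{-m}\mu^{t_m}$ is quasi-invariant under $\Gamma$. By (9), $F_\lambda$ agrees $\lambda$-almost everywhere with the invariant function $\sup_mF_\lambda(\cdot+t_m)$. Hence $F$ is almost everywhere constant. Since $p=0$ and $q=1$, (13) shows that the constant is zero.

By (8) and independence, the measures $\mu^{X_i}$ are then mutually singular with probability one. Translating each pair by $-X_i-X_j$ shows that the measures $\mu^{-X_i}$ are mutually singular too. For any kernel $K$, the number $\|[K^{X_i}]\|$ is the mass of the absolutely continuous part of $K$ with respect to $\mu^{-X_i}$. These masses sum to at most one, so $\|(\nu_n*K)\wedge\mu\|\le1/n$. Equality holds for $K=\mu^{-X_1}$. ∎

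**REMARK.** For $p=0$ and $q=1$, the extremal law is $\kappa_{1/2}$ convolved with the compound Poisson law of rate one whose jump distribution is the kernel $Q$ itself. The error $1/e$ is the probability of no jump.

Every larger error also occurs. Coupling samples from two laws gives

$$|D(\mu)-D(\mu')|\le2\sup_B|\mu(B)-\mu'(B)|.$$

By considering mixtures of the extremal law and the Cantor distribution, we find that the values of $D$ on the singular continuous laws on the line fill exactly the interval $[1/e,1]$.

The proofs of (i) and (ii) apply in any separable Banach space, with dyadic cubes replaced by a generating sequence of finite partitions. If $\mu$ gives no mass to finite-dimensional affine subspaces, one takes $\Omega_1$ to be the whole space and again obtains $D(\mu)\ge1/e$. We have not treated signed kernels that depend on the sample, or bandwidths that vary from one observation to another.
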